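# Treating Patient-Specific Root Causes in the Heteroscedastic Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strobl and Lasko call a variable a patient-specific root cause of disease when its error term has a positive Shapley value. We ask whether treating such a variable helps. Heteroscedastic noise alone can make the treatment harm an individual. We nevertheless prove that, among the people whose Shapley value exceeds any given threshold, the average benefit is at least their average Shapley value. The inequality needs only independent errors. We prove a converse and characterize the scores that share the guarantee. Treating all root causes at once is safe on average with two variables, but not with three. Treating them one at a time and rescoring exhausts the root causes of size greater than $c$ within $(1+o(1))c^{-1}\ln(1/c)$ expected treatments. This bound is sharp, holds for every patient, and does not depend on the number of variables. A related procedure converts the distribution of cases exactly into that of controls.

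## 1 Introduction

Clinicians look for the root causes of a disease because they hope to act on them. Strobl and Lasko [1] model a root cause as a shock to an error term of a structural equation model. Their algorithm, GRCI, recovers the error terms under the *heteroscedastic noise model* (HNM) and reports those with positive Shapley values. They justify this choice with the axioms of the Shapley value. The axioms do not say what happens when the shock is undone.

The question does not arise when the log-odds of disease are linear in the errors, because each Shapley value then equals the effect of undoing its shock. Heteroscedasticity breaks this equality. Consider the model

$$X_1=E_1,\qquad X_2=\sigma(X_1)E_2,$$

with centered errors, $\mathbb E\sigma(X_1)=1$, $\sigma(1)=1/2$ and log-odds $X_1+X_2$. A patient with $(e_1,e_2)=(1,3)$ has log-odds $2.5$. The Shapley value of $E_1$ is $1/4$, so $X_1$ is a root cause. Yet replacing $e_1$ with a fresh draw from the population *raises* the expected log-odds to $3$.

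Such examples, together with the impossibility theorems for feature attribution [2], suggest that a positive Shapley value promises nothing about treatment. We show that it makes a precise promise.

> Our contributions are the following:
>
> 1. The Shapley value is a lower bound on the benefit of treatment, on average over each of its upper level sets. No other constraint ties the conditional mean benefit to the score, apart from centering (Section 3.2).
> 2. We characterize the scores with this property and show that only the risk scale guarantees that prevalence does not rise. The Banzhaf value fails the first test, and the log-odds fail the second (Section 3.3).
> 3. Simultaneous treatment of all root causes is always safe on average if and only if there are at most two variables (Section 4.1).
> 4. Sequential treatment ends quickly for every patient, at a sharp dimension-free rate (Section 4.2). It can also turn cases exactly into controls, with the Shapley values counting the treatments (Section 4.3).

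The paper is theoretical and reports no experiments. Its results also apply to SHAP values of any model with independent features.

## 2 Background

### 2.1 Definitions

An HNM over $\boldsymbol X=(X_1,\dots,X_p)$ is an acyclic system

$$X_i=m_i(\mathrm{Pa}(X_i))+E_i\,\sigma_i(\mathrm{Pa}(X_i)),\qquad \sigma_i>0.$$

The errors are independent with atomless laws $\mu_i$ and joint law $\mu$. The vectors $\boldsymbol X$ and $\boldsymbol E$ determine each other. A binary diagnosis $D$ is a sink with its own independent error. The *risk* is $\rho(\boldsymbol e)=\mathbb P(D=1\mid\boldsymbol E=\boldsymbol e)$, and the *prevalence* is $\pi=\mathbb E\rho$.

Let $f$ be an integrable function of $\boldsymbol E$. The main choices are the log-odds $\ln(\rho/(1-\rho))$, as in [1], and the risk $\rho$, as in [3]. For $W\subseteq[p]=\{1,\dots,p\}$, put $v(W)=\mathbb E(f\mid \boldsymbol E_W)$. The *Shapley value* of $X_i$ is

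$$S_i=\frac1p\sum_{W\subseteq[p]\setminus i}\binom{p-1}{|W|}^{-1}\big(v(W\cup i)-v(W)\big).$$

The variable $X_i$ is a *root cause* for the person $\boldsymbol e$ if $S_i(\boldsymbol e)>0$. The definition in [1] also requires $X_i$ to be an ancestor of $D$. This is automatic, since $S_i=0$ otherwise.

We write $\mathbb E[Y;C]=\mathbb E[Y1_C]$, $y^\pm=\max(\pm y,0)$ and $H_k=\sum_{j=1}^k1/j$. The operator $A_i$ integrates out $e_i$ against $\mu_i$. These operators are commuting projections. We set

$$A_B=\prod_{i\in B}A_i,\qquad \partial_i=I-A_i,\qquad L=\sum_{i=1}^p\partial_i,\qquad K_t=\prod_{j=1}^p\big(tI+(1-t)A_j\big).$$

Thus $K_t$ keeps each error with probability $t$ and redraws it otherwise. The operator $K_t^{(i)}$ omits the factor $j=i$. Identities between functions hold almost everywhere, and everywhere when $f$ is bounded.

Our counterexamples use independent finite-valued variables. They can be realized in any HNM by cutting the range of each error into cells with the required probabilities and letting $D$ depend on all of $\boldsymbol X$.

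### 2.2 Related Work

Shapley values of error terms were used for root causal inference in [1], [4], [5]. The closest work is Strobl [3], who defines the effect of redrawing a set of errors and derives the Shapley value by averaging differences of such effects. We use the same intervention, which is also a structure-preserving intervention in the sense of [6]. Neither paper shows that selecting people by their Shapley values yields a beneficial intervention. Lu et al. [7] instead propose a different, counterfactual definition of a root cause.

Most results on acting upon SHAP values [8] are negative. Bilodeau et al. [2] show that, over rich model classes, the attribution at one example is in the worst case no better than guessing for inferring the model's local behavior. Our results are compatible with theirs, because we average over people or over a course of treatments.

The nearest positive result is due to Bhattacharjee et al. [9]. For independent features and $0\le f\le1$, they show that $\mathbb E|S_i|\le\epsilon$ places $f$ within squared $L^2$ distance $p^2\epsilon$ of a function that ignores feature $i$. This justifies discarding a variable with small scores. It does not address the sign of a score or the benefit of acting on a large one.

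We borrow several tools. Lemma 1 collects consequences of the ANOVA formula for SHAP values [10], Owen's multilinear extension [11], and the potential of Hart and Mas-Colell [12], which Ui [13] connected to potential games. Lemma 2 is the standard Kato-type inequality for a reversible Markov operator. Stern and Tettenhorst [14] also relate the Shapley value to a Laplacian, but theirs acts on coalitions and ours acts on patients.

> To our knowledge, earlier work does not provide:
>
> 1. a signed guarantee, valid for every model, on treatments selected by Shapley values;
> 2. a characterization of the scores and scales that admit such a guarantee;
> 3. a dimension-free bound on the length of a Shapley-guided course of treatment.

## 3 Treating One Root Cause

### 3.1 Definition

**Definition 1.** (Treatment) To *treat* $X_i$ is to replace $E_i$ with an independent draw from $\mu_i$, leaving the other errors and all structural equations intact. The *benefit* is the expected decrease in $f$:

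$$\Delta_i=f-A_if=\partial_if.$$

Under HNM, the treatment sets $X_i$ to a typical value for someone with the same values of $\mathrm{Pa}(X_i)$ and lets the change propagate downstream.

To compare $\Delta_i$ with $S_i$, we use the decomposition

$$f=\sum_{T\subseteq[p]}f_T,\qquad f_T=\prod_{i\in T}\partial_i\prod_{j\notin T}A_j\,f,$$

and the *potential* $u=\sum_{T\ne\emptyset}f_T/|T|$.

**Lemma 1.** *The following hold:*

1. $S_i=\sum_{T\ni i}f_T/|T|=\partial_iu$, *and* $\sum_iS_i=f-\mathbb Ef$.
2. $\Delta_i=LS_i=S_i+\sum_{j\ne i}\partial_jS_i$.
3. $u=\int_0^1(K_tf-\mathbb Ef)\,\frac{dt}t$, *and* $S_i=\int_0^1\partial_iK_tf\,\frac{dt}t=\int_0^1K_t^{(i)}\Delta_i\,dt$.
4. *If $f=Lg$, then $S_i=\partial_ig$.*

*Proof.* We have $v(W)=\sum_{T\subseteq W}f_T$. The Shapley weights give the law of the set of predecessors of $i$ in a uniformly random order. For $T\ni i$, this set contains $T\setminus i$ with probability $1/|T|$, which proves the first formula. The rest follows termwise from $\partial_jf_T=1_{\{j\in T\}}f_T$, $Lf_T=|T|f_T$ and $K_tf_T=t^{|T|}f_T$. ∎

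### 3.2 The Treatment Inequality

The benefit is therefore the Laplacian of the score. We exploit this with the next lemma. Call $h:\mathbb R^k\to\mathbb R^k$ *monotone* if $(h(s)-h(s'))\cdot(s-s')\ge0$ for all $s,s'$.

**Lemma 2.** *Let $G$ be an integrable $\mathbb R^k$-valued function of $\boldsymbol E$, and let $h$ be bounded, measurable and monotone. Then $\mathbb E[h(G)\cdot(G-A_BG)]\ge0$ for every $B\subseteq[p]$.*

*Proof.* Let $G'$ be the value of $G$ after redrawing the errors in $B$. The errors are independent, so $(G,G')$ is exchangeable. The expectation thus equals

$$\mathbb E[h(G)\cdot(G-G')]=\tfrac12\mathbb E\big[(h(G)-h(G'))\cdot(G-G')\big]\ge0.\qquad∎$$

**Theorem 1.** (Treatment inequality) *For every integrable $f$ and every $c\in\mathbb R$:*

1. $\mathbb E[\Delta_i;\,S_i>c]\ \ge\ \mathbb E[S_i;\,S_i>c]$.
2. $\mathbb E[\Delta_i-\Delta_j;\,S_i-S_j>c]\ \ge\ \mathbb E[S_i-S_j;\,S_i-S_j>c]$ *for $i\ne j$.*
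3. $\mathbb E[\Delta_J;\,S_J>c]\ge0$, *where $J$ is the first index that maximizes $S_i$.*

*Proof.* For (1), apply Lemma 2 with $h(s)=1_{\{s>c\}}$ to each term of $\Delta_i-S_i=\sum_{j\ne i}\partial_jS_i$.

For (2), let $G=S_i-S_j$. A component $G_T$ vanishes unless $T$ contains exactly one of $i$ and $j$. Hence $(\partial_i+\partial_j)G=G$, and

$$\Delta_i-\Delta_j=LG=G+\sum_{k\ne i,j}\partial_kG.$$

The same application of Lemma 2 finishes this part.

For (3), let $h(s)$ be the unit vector of the first maximal coordinate of $s\in\mathbb R^p$ if that coordinate exceeds $c$, and zero otherwise. This is a subgradient of the convex function $\max(c,s_1,\dots,s_p)$, so it is monotone. The expectation in (3) equals $\sum_k\mathbb E[h(\boldsymbol S)\cdot\partial_k\boldsymbol S]\ge0$. ∎

Part (1) says that the people for whom $X_i$ is a root cause gain, on average, at least as much as their scores indicate. Part (2) says the same of the ranking of two variables. Part (3) says that treating each person's top root cause does no harm on average.

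The guarantee tolerates a fitted model. Suppose that $\widehat S_i$ is the Shapley value of an estimate $\widehat f$, computed from the true errors. For any event $C$ we have $|\mathbb E[1_C\,\partial_ig]|=|\mathbb E[g\,\partial_i1_C]|\le\mathbb E|g|$. Taking $g=f-\widehat f$ gives

$$\mathbb E[\Delta_i;\widehat S_i>c]\ge\mathbb E[\widehat S_i;\widehat S_i>c]-\mathbb E|f-\widehat f|.$$

Theorem 1 averages over people regardless of diagnosis. The usual excess-risk bound on the probability of necessity [15] converts it into a statement about diagnosed patients. Let $D^{(i)}$ be the counterfactual diagnosis after treating $X_i$.

**Corollary 1.** *Let $f=\rho$, $c\ge0$ and $\mathbb P(S_i>c)>0$. Whatever the structural equation of $D$,*

$$\mathbb P\big(D^{(i)}=0\mid D=1,\ S_i>c\big)\ \ge\ \frac{\mathbb E(S_i\mid S_i>c)}{\mathbb P(D=1\mid S_i>c)}\ >\ c.$$

*Proof.* We have

$$\mathbb P(D=1,D^{(i)}=0,S_i>c)\ge\mathbb E[D-D^{(i)};S_i>c]=\mathbb E[\Delta_i;S_i>c].$$

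Apply Theorem 1 and divide by $\mathbb P(D=1,S_i>c)$. ∎

One might hope for a positive average benefit at each positive value of the score. The following converse shows that this fails, and that Theorem 1(1) cannot be strengthened. Its proof, like the other longer proofs, appears in the Supplementary Materials.

**Theorem 2.** (Converse) *Let $s_1<\dots<s_n$, let $w_1,\dots,w_n>0$ sum to one, and let $\tau_1,\dots,\tau_n\in\mathbb R$. There exist $p$ and a bounded $f$ with*

$$\mathbb P(S_1=s_k)=w_k,\qquad \mathbb E(\Delta_1\mid S_1=s_k)=\tau_k\qquad(1\le k\le n)$$

*if and only if $\sum_kw_ks_k=\sum_kw_k\tau_k=0$ and $\sum_{l>k}w_l(\tau_l-s_l)\ge0$ for every $k$.*

### 3.3 Other Scores and Scales

We next ask how much of Theorem 1 is special to the Shapley value. A *probabilistic value* [16] has the form

$$\phi_i=\sum_{W\subseteq[p]\setminus i}q_i(W)\big(v(W\cup i)-v(W)\big),$$

where each $q_i$ is a probability distribution that does not depend on $f$. It is *locally accurate* if $\sum_i\phi_i=f-\mathbb Ef$ for every $f$. Put $\lambda_i(T)=\sum_{W\supseteq T}q_i(W)$ for $T\subseteq[p]\setminus i$.

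**Theorem 3.** *(1) Fix $i$ and assume $q_i([p]\setminus i)>0$. The following are equivalent:*

- *(a) $\mathbb E[\Delta_i;\phi_i>c]\ge0$ for all bounded $f$ and all $c>0$.*
- *(b) $\mathbb E[\Delta_i;\phi_i>c]\ge\mathbb E[\phi_i;\phi_i>c]$ for all integrable $f$ and all $c$.*
- *(c) There are numbers $a_B\ge0$, indexed by the nonempty $B\subseteq[p]\setminus i$, such that for all $T$,*

$$\frac1{\lambda_i(T)}=1+\sum_{B:\,B\cap T\ne\emptyset}a_B.$$

*(2) The Shapley value is the only locally accurate probabilistic value satisfying $\mathbb E[\Delta_i-\Delta_j;\phi_i>\phi_j]\ge0$ for all bounded $f$ and all $i\neq j$.*

A score that is safe at every positive threshold is therefore automatically conservative. The Shapley value has $1/\lambda_i(T)=1+|T|$, which satisfies (c). The Banzhaf value has $1/\lambda_i(T)=2^{|T|}$. Condition (c) makes $1/\lambda_i-1$ subadditive, and $3>1+1$, so the Banzhaf value can select harmful treatments once $p\ge3$.

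The scale matters as well. With $f=\rho$, treating $X_i$ in everyone with $S_i>0$ lowers the prevalence by at least $\mathbb ES_i^+$. With the log-odds, Theorem 1 only lowers the average log-odds.

**Theorem 4.** *Let $f=\ell(\rho)$, where $\ell:(0,1)\to\mathbb R$ is continuous and strictly increasing. If $\ell$ is not affine, then there is a model in which treating $X_1$ in everyone with $S_1>0$ strictly raises the prevalence.*

The theorem applies to the log-odds used in [1]. Investigators who want to prevent cases thus have a reason to compute the Shapley values of the risk itself.

## 4 Treating Several Root Causes

### 4.1 All at Once

A patient with a complex disease may have many root causes, and it is tempting to treat them together. Let $R(\boldsymbol e)=\{i:S_i(\boldsymbol e)>0\}$. The average benefit of redrawing all errors in $R$ is

$$\Gamma=\mathbb E\big[f(\boldsymbol E)-(A_{R(\boldsymbol E)}f)(\boldsymbol E)\big].$$

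**Theorem 5.**

1. *If $p\le2$, then $\Gamma\ge0$ for every integrable $f$.*
2. *If $p\ge3$, then $\Gamma<0$ for some bounded $f$.*
3. *For each $\delta\in(0,1)$, on either the risk or the log-odds scale, there is a model in which treating all root causes moves the prevalence from below $\delta$ to above $1-\delta$.*

The failure in part (3) comes from overtreatment. Each root cause pushes a quantity slightly upward, but removing all of them drives it to a dangerously low level that almost never occurs naturally.

### 4.2 One at a Time

We can instead recompute the scores after every treatment, always with the same $f$ and $\mu$.

**Definition 2.** (Course) A *course at level $c$* is a sequence of treatments, each applied to a variable whose current Shapley value exceeds $c$. The choice of variable and the decision to stop may depend arbitrarily on the past. We write $N$ for the number of treatments.

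A treatment can create new root causes or revive old ones, so it is not obvious that a course must end. The next theorem holds for every individual patient.

**Theorem 6.** *Let $0\le f\le1$ and $0<c<1$.*

1. *From every starting point, every course at level $c$ satisfies*

$$\mathbb EN\le\frac1c\min\Big\{H_p,\ \ln\Big(1+\frac4c\ln\frac2c\Big)\Big\}.$$

2. *The supremum of $\mathbb EN$ over all $p$, $f$, starting points and courses is $(1+o(1))\,c^{-1}\ln(1/c)$ as $c\to0$.*
3. *For every $\delta>0$ and every starting point, repeatedly treating the top root cause reaches a state with $f\le\mathbb Ef+\delta$ within $pH_p/\delta$ expected treatments.*

A treatment may raise $f$, but it lowers the potential $u$ in expectation by exactly $S_i$. Changing $k$ errors moves the potential by at most $H_k$. A linear decrease soon outruns this logarithmic allowance, which gives part (1).

Part (3) has no analogue for the greedy rule that treats $X_i$ only when $\Delta_i>0$. Take $p$ fair bits, with risk $0.9$ at the all-ones point, $0.99$ at its neighbors and $0.01$ elsewhere. Every $\Delta_i$ is negative at the all-ones point. The greedy rule therefore leaves this patient at risk $0.9$, although the prevalence is near $0.01$ for large $p$.

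### 4.3 From Cases to Controls

We obtain an exact result if a treatment may draw the new error from its *protective* values, meaning those with a negative score. Let $f=\rho$ and $0<\pi<1$. The cases and controls have densities $d_1=\rho/\pi$ and $d_0=(1-\rho)/(1-\pi)$ with respect to $\mu$. Put

$$g_i=\frac{S_i}{\pi(1-\pi)},\qquad w=d_0+\sum_ig_i^+.$$

> **Algorithm 1: Case-to-Control**
>
> **Input:** the errors $\boldsymbol e$ of a patient
>
> 1. With probability $d_0(\boldsymbol e)/w(\boldsymbol e)$, stop and return $\boldsymbol e$. The remaining outcomes are the root causes $X_i$, each selected with probability $g_i^+(\boldsymbol e)/w(\boldsymbol e)$.
> 2. Replace $e_i$ with a draw from the law proportional to $g_i^-(z,\boldsymbol e_{-i})\,\mu_i(dz)$.
> 3. Go to Step 1.

The algorithm also stops if a normalizing constant is zero. The proof shows that this has probability zero.

**Theorem 7.** *Start Algorithm 1 from a random case. Then:*

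1. *It stops almost surely, and its output has exactly the distribution of the controls.*
2. *The expected number of treatments of $X_i$ equals*

$$\frac{\mathbb ES_i^+}{\pi(1-\pi)}=\frac{\mathbb E|S_i|}{2\pi(1-\pi)}.$$

3. *The expected total number of treatments is at most $\sqrt{p\ln(1/\pi)}\,/(1-\pi)$.*

Acting only on current root causes thus suffices to remove the entire difference between cases and controls. Part (2) also gives the mean absolute Shapley value, a common measure of global importance, an exact meaning as a count of treatments.

The construction adapts the classical decomposition of an acyclic flow into random paths [17]. The proof of part (3) follows the entropy argument of Otto and Villani [18]. Its bound is within a factor $\sqrt2$ of the one that Marton's transportation inequality [19] gives for couplings that may change any variable.

## 5 Conclusion

A positive Shapley value does not ensure that a single treatment helps a given patient. It does ensure that the treatment helps the selected group, on average, by at least the group's average score. Rescoring between treatments yields a guarantee for each patient, whereas simultaneous treatment can fail with three variables. All of the guarantees rest on the independence of the error terms, which gives a new reason to extract them before computing Shapley values.

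Several limitations remain. We assumed that the errors are recovered correctly and that there is no latent confounding. We also assumed that each error can be redrawn separately, which real therapies only approximate. Finally, the risk may rise at intermediate steps of a course. Guarantees for imperfect treatments and dependent errors are natural next goals.

## Supplementary Materials

### Proof of Theorem 2

Necessity follows from $\mathbb ES_1=\mathbb E\Delta_1=0$ and Theorem 1.

For sufficiency, put $\alpha_0=\alpha_n=0$ and, for $1\le k<n$,

$$b_k=\sum_{l>k}w_l(\tau_l-s_l)\ge0,\qquad \alpha_k=\frac{2b_k}{(p-1)(s_{k+1}-s_k)}.$$

Choose $p\ge2$ so large that $\alpha_{k-1}+\alpha_k\le w_k$ for all $k$. Read one fair sign from each of $E_2,\dots,E_p$, and let $Z$ be their product. Cut the range of $E_1$ into cells and define $g$ as follows:

- For each $k<n$ and $\eta=\pm1$, take a cell $(k,\eta)$ of probability $\alpha_k$. On it, set $g=\frac{s_k+s_{k+1}}2+\eta Z\,\frac{s_{k+1}-s_k}2$.
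- For each $k\le n$, take a cell of probability $w_k-\alpha_{k-1}-\alpha_k$. On it, set $g=s_k$.

Given either value of $Z$, we have $g=s_k$ with probability $w_k$. Hence $A_1g=0$. For $f=Lg$, Lemma 1 gives $S_1=g$, which has the required law.

The function $\Delta_1-S_1=\sum_{j\ge2}\partial_jg$ equals $(p-1)\eta Z(s_{l+1}-s_l)/2$ on the cell $(l,\eta)$ and vanishes on the cells of the second kind. Integrate it over $\{g>s_k\}$. Cells with $l<k$ miss this event. Cells with $l>k$ lie inside it and contribute zero. The two cells with $l=k$ meet it where $\eta Z=1$, with total probability $\alpha_k$. Therefore

$$\mathbb E[\Delta_1-S_1;S_1>s_k]=\alpha_k(p-1)\frac{s_{k+1}-s_k}2=b_k.$$

Together with $\mathbb E(\Delta_1-S_1)=0$, successive differences give $\mathbb E(\Delta_1\mid S_1=s_k)=\tau_k$. ∎

### Proof of Theorem 3

**Part (1).** As in Lemma 1,

$$\phi_i=\sum_{T\subseteq[p]\setminus i}\lambda_i(T)f_{T\cup i},$$

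where $\lambda_i>0$ and $\lambda_i(\emptyset)=1$. By Möbius inversion, the functions $T\mapsto1_{\{B\cap T=\emptyset\}}$ form a basis of all functions on the subsets of $[p]\setminus i$. The equation in (c) therefore holds for unique real numbers $a_B$, and only their signs are in question.

Define the self-adjoint operator $M=I+\sum_Ba_B(I-A_B)$. It multiplies $f_{T\cup i}$ by $1/\lambda_i(T)$, so $\Delta_i=M\phi_i$. Lemma 2 now shows that (c) implies (b). Clearly (b) implies (a).

Suppose that $a_C<0$ for some $C$. We show that (a) fails. If $g$ is bounded and $A_ig=0$, then $f=Mg$ has $\phi_i=g$ and $\Delta_i=Mg$. It suffices to find such a $g$ with $\mathbb E[Mg;g>1]<0$.

For each $j\ne i$, read a uniform $x_j\in\mathbb Z_n$ from $E_j$, where $n\ge2$. From $E_i$, read a uniform $z\in\mathbb Z_n^{p-1}$ and an independent bit $r$ with $\mathbb P(r=1)=\epsilon$. Put $y=x-z$, and let $Y$ be the set of vectors whose nonzero coordinates are exactly those in $C$. For $\eta>0$, set

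$$g=1+r\Big[\eta\big(1_Y(y)-\mathbb P(y\in Y)\big)-\frac{n^{p-1}}\epsilon1_{\{y=0\}}\Big].$$

Given $x$, the vector $y$ is uniform and independent of $r$, so $A_ig=0$. Moreover $\{g>1\}=\{r=1,\ y\in Y\}$.

Given $E_i$, the operators $A_B$ act on the independent uniform coordinates of $y$. Using $M1=1$, self-adjointness and $0\notin Y$, we get

$$\begin{aligned}\lim_{\eta\to0}\mathbb E[Mg;g>1]&=\epsilon\,\mathbb P(y\in Y)-(M1_Y)(0)\\&=\epsilon\,\mathbb P(y\in Y)+\sum_{B\supseteq C}a_B\Big(1-\frac1n\Big)^{|C|}n^{-|B\setminus C|}.\end{aligned}$$

The last sum tends to $a_C<0$ as $n\to\infty$. Choose $n$ large, then $\epsilon$ small, then $\eta$ small.

**Part (2).** The Shapley value has the property by Theorem 1(2).

Conversely, write $\phi_i=\sum_{T\ni i}\theta_i(T)f_T$, and suppose that $\theta_i(T)>\theta_j(T)$ for some $T$ containing $i$ and $j$. From each $E_k$, read a variable $z_k$ that equals $2$ with probability $1/3$ and $-1$ otherwise. Let $z_T=\prod_{k\in T}z_k$ and $f=z_T+\eta z_i$. Then

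$$\Delta_i-\Delta_j=\eta z_i,\qquad\phi_i-\phi_j=(\theta_i(T)-\theta_j(T))z_T+\eta z_i.$$

For small $|\eta|$, the event $\{\phi_i>\phi_j\}$ equals $\{z_T>0\}$. Hence

$$\mathbb E[\Delta_i-\Delta_j;\phi_i>\phi_j]=\frac\eta2\,\mathbb E[z_i\operatorname{sign}z_T]=\frac{2\eta}3\Big(-\frac13\Big)^{|T|-1}.$$

This is negative for one sign of $\eta$. The property therefore forces $\theta_i(T)$ to be the same for all $i\in T$. Local accuracy then gives $\theta_i(T)=1/|T|$. ∎

### Proof of Theorem 4

Since $\ell$ is continuous and not affine, there are $a,b\in(0,1)$ with

$$\frac{a+b}2\ne\ell^{-1}\Big(\frac{\ell(a)+\ell(b)}2\Big).$$

Choose $r$ strictly between these two numbers. One of the pairs $(a,b)$ and $(r,r)$ then has the strictly larger mean after applying $\ell$, but the strictly smaller mean before. Call it the first pair.

Read a fair sign $x$ from $E_1$, and let $Z$ be the product of fair signs read from $E_2,\dots,E_p$. Let $\rho$ take its value from the first pair when $x=1$ and from the second pair when $x=-1$, with $Z$ selecting the entry. Then

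$$f=\kappa_0+\kappa_1Z+x(\alpha+\beta Z),$$

where $\alpha>0$ and no coefficient depends on $p$. Lemma 1 gives $S_1=x(\alpha+\beta Z/p)$.

For $p>|\beta|/\alpha$, the treated people are exactly those with $x=1$. Half of them move to $x=-1$, independently of $Z$. The mean risk there is strictly larger, so the prevalence rises. ∎

### Proof of Theorem 5

**Part (1).** Adding a variable that $f$ ignores changes nothing, so let $p=2$. Assume $\mathbb Ef=0$, and write $a=f_{\{1\}}$ and $b=f_{\{2\}}$. These are independent and centered. We have $S_1=u-b$, $S_2=u-a$ and $f=2u-a-b$. The expected value $F=A_Rf$ after treatment is therefore

$$F=\begin{cases}0,&u>a\vee b,\\ a\wedge b,&a\wedge b<u\le a\vee b,\\ 2u-a-b,&u\le a\wedge b.\end{cases}$$

We claim that

$$F\le(a\wedge b)1_{\{a\vee b>0\}}+S_2\,1_{\{a\le0\}}+S_1\,1_{\{b\le0\}}.$$

By symmetry, assume $a\le b$. We check the three values of $F$ in order.

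- If $a>0$, the right side is $a$. The values of $F$ are $0$, $a$ and a number at most $a-b\le0$.
- If $a\le0<b$, the right side is $u$. We have $0<u$ when $u>b$, and $a<u$ in the middle range. When $u\le a$, we have $u\le a+b$, so $2u-a-b\le u$.
- If $b\le0$, the right side is $2u-a-b$. It is positive when $u>b$, exceeds $a-b\ge a$ in the middle range, and equals $F$ when $u\le a$.

The last two terms of the claim have mean zero, because $A_2S_2=A_1S_1=0$. Independence and centering give $\mathbb E[a;a\le0<b]=-\mathbb E[a;a>0,b>0]$, and likewise with $a$ and $b$ exchanged. Thus

$$-\Gamma=\mathbb EF\le\mathbb E[(a\wedge b)-a-b;\ a>0,b>0]=-\mathbb E[a\vee b;\ a>0,b>0]\le0.$$

**Part (2).** It suffices to take $p=3$. Let each $x_i$ equal $0,1,2$ with probabilities $\frac13,\frac23-\epsilon,\epsilon$. Define $s(1,1)=1$, $s(0,1)=s(1,0)=-1$, and $s=0$ otherwise. For $\kappa>0$, put

$$u_0=1_{\{x=(0,0,0)\}},\qquad u_1=\sum_i1_{\{x_i=2\}}\,s(x_{-i}),\qquad f=\kappa Lu_0+Lu_1.$$

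On $\{0,1\}^3$, Lemma 1(4) gives

$$S_i=\kappa\big(1_{\{x_i=0\}}-\tfrac13\big)1_{\{x_{-i}=(0,0)\}}-\epsilon\,s(x_{-i}).$$

Since $A_RLu_0=\sum_{j\notin R}A_R\partial_ju_0$, we obtain the following table, up to permutations of the coordinates:

| $x$ | $R$ | $A_RLu_0$ | Total probability as $\epsilon\to0$ |
|---|---|---|---|
| $(1,1,1)$ | $\emptyset$ | $0$ | $8/27$ |
| $(0,1,1)$ | $\{2,3\}$ | $2/27$ | $12/27$ |
| $(0,0,1)$ | $\{1,2\}$ | $-1/27$ | $6/27$ |
| $(0,0,0)$ | $\{1,2,3\}$ | $0$ | $1/27$ |

The remaining points have probability at most $3\epsilon$, and $|A_RLu_0|\le3$ everywhere. Hence $\mathbb E[A_RLu_0]\to2/81$ as $\epsilon\to0$, uniformly in $\kappa$. Fix $\epsilon$ so that this expectation is at least $1/81$ for all $\kappa$. Since $\mathbb Ef=0$,

$$\Gamma\le-\kappa/81+\sup|Lu_1|,$$

which is negative for large $\kappa$.

**Part (3).** Take fair bits $x_1,\dots,x_p$ with sum $k$. For constants $\alpha$ and $\beta,\gamma>0$, let

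$$f=\alpha+\beta k/p+\gamma1_{\{k\le p/3\}}.$$

The event $0.45p\le k\le0.55p$ has probability tending to one. Fix a point in it. By Lemma 1,

$$S_i=\frac\beta p\Big(x_i-\frac12\Big)+\gamma\int_0^1K_t^{(i)}\partial_i1_{\{k\le p/3\}}\,dt.$$

We have $|\partial_i1_{\{k\le p/3\}}|\le1_{\{\sum_{j\ne i}x_j\le p/3\}}$. Under $K_t^{(i)}$, the bits $j\ne i$ are independent, and their sum has mean at least $0.45p-1$. Hoeffding's inequality makes the integral exponentially small in $p$, uniformly over $i$ and the point.

For large $p$ we therefore have $R=\{i:x_i=1\}$. After treatment the sum is $\mathrm{Binomial}(k,1/2)$, with mean at most $0.275p$. It is at most $p/3$ with probability tending to one.

Thus, with probability tending to one, $f\le\alpha+\beta$ before treatment and $f\ge\alpha+\gamma$ afterwards. On the risk scale, take $\alpha=\beta=\delta/4$ and $\gamma=1-3\delta/4$. On the log-odds scale, take $\beta=1$, $\alpha=-\gamma/2$ and $\gamma$ large. ∎

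### Proof of Theorem 6

**Part (1).** Suppose that $\boldsymbol e$ and $\boldsymbol e'$ differ in $k$ coordinates. Apply the same random redraws to both. The results coincide if all $k$ coordinates are redrawn, so $|K_tf(\boldsymbol e)-K_tf(\boldsymbol e')|\le1-(1-t)^k$. Lemma 1(3) gives

$$|u(\boldsymbol e)-u(\boldsymbol e')|\le\int_0^1\frac{1-(1-t)^k}t\,dt=H_k\le\ln(2k+1).$$

Let $\boldsymbol e^s$ be the state after $s$ treatments. Given the past and the decision to treat $X_i$ next, the expected decrease of $u$ is $\partial_iu(\boldsymbol e^s)=S_i(\boldsymbol e^s)>c$. Put $N_n=\min(N,n)$ and $x=\mathbb EN_n$. Summing over the first $n$ steps yields

$$cx\le\mathbb E\big[u(\boldsymbol e^0)-u(\boldsymbol e^{N_n})\big].$$

The two states differ in at most $\min(p,N_n)$ coordinates. By Jensen's inequality,

$$cx\le\min\{H_p,\ \ln(2x+1)\}.\tag{1}$$

Now apply the tangent bound $\ln y\le cy/4+\ln(4/c)-1$ with $y=2x+1$. Since $c/4+\ln2<1$, it gives $x\le(2/c)\ln(2/c)$. Substitute this into the right side of (1) and let $n\to\infty$.

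**Part (2).** Part (1) gives the upper bound. For the lower bound, fix $\eta\in(0,1/3)$, take $c$ small, and set

$$n=\lfloor(1-3\eta)c^{-1}\ln(1/c)\rfloor,\qquad\kappa=4/\eta^3.$$

Use $n$ *target* variables and $r$ *auxiliary* variables. Call a variable *active* when its error lies in a fixed cell of probability $\epsilon$. Let $a$ be the number of active targets and $b$ the fraction of active auxiliaries. Define

$$f=F(a,b)=\min\Big\{1,\frac a{(1+\eta)nb}\Big\},\qquad F(a,0)=1_{\{a>0\}}.$$

The function $F$ is nondecreasing in $a$ and continuous in $b$.

Consider a state in which all auxiliaries and $k\in\{1,\dots,n\}$ targets are active. Let $\epsilon\to0$ and then $r\to\infty$. By Lemma 1(3), the law of large numbers and bounded convergence, the score of an active target tends to

$$\int_0^1\mathbb E\big[F(B_t+1,t)-F(B_t,t)\big]\,dt,\qquad B_t\sim\mathrm{Binomial}(k-1,t).\tag{2}$$

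The difference inside the expectation is nonnegative. It equals $1/((1+\eta)nt)$ unless $B_t+1>(1+\eta)nt$. For $t\ge\kappa/n$, this exception implies $B_t-\mathbb EB_t>\eta nt/2$. By Chebyshev's inequality, it has probability at most $4/(\eta^2nt)\le\eta$.

For small $c$ we have $n/\kappa\ge1/c$. Expression (2) is then at least

$$\frac{1-\eta}{1+\eta}\cdot\frac{\ln(n/\kappa)}n\ \ge\ \frac{(1-\eta)\,c}{(1+\eta)(1-3\eta)}\ >\ c.$$

There are finitely many values of $k$, so we can fix $r$ and $\epsilon$ such that all of these scores exceed $c$. Start with every variable active, and treat active targets until none remains. This is a course at level $c$ with $N\ge n$. Since $\eta$ is arbitrary, the lower bound follows.

**Part (3).** The claim is trivial for $\delta\ge1$. Otherwise, while $f>\mathbb Ef+\delta$, the scores sum to more than $\delta$, so the largest exceeds $\delta/p$. The procedure is therefore a course at level $\delta/p$, and part (1) applies. ∎

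### Proof of Theorem 7

**Parts (1) and (2).** Lemma 1(1) gives $\sum_ig_i=(\rho-\pi)/(\pi(1-\pi))=d_1-d_0$. Hence

$$w=d_1+\sum_ig_i^-.\tag{3}$$

Also $A_ig_i=0$, so $A_ig_i^+=A_ig_i^-$. In particular, the set where $g_i^+>0$ but the normalizing constant $A_ig_i^-$ vanishes is $\mu$-null.

Let $Q$ be the substochastic kernel of one treatment, whose missing mass is the probability of stopping. For bounded $\psi$, with $0/0=0$,

$$\mathbb E[w\,Q\psi]=\sum_i\mathbb E\Big[g_i^+\,\frac{A_i(\psi g_i^-)}{A_ig_i^-}\Big]=\sum_i\mathbb E[\psi g_i^-].$$

Together with (3), this says that $w\mu=d_1\mu+(w\mu)Q$.

Let $\nu=\sum_{s\ge0}(d_1\mu)Q^s$ be the expected occupation measure of the algorithm. Iterating the last identity gives $\nu\le w\mu$. The algorithm therefore almost surely never meets a zero normalizing constant. Since $\nu=d_1\mu+\nu Q$, the finite nonnegative measure $\zeta=w\mu-\nu$ satisfies $\zeta=\zeta Q$.

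A treatment moves $\boldsymbol e$ to a point $\boldsymbol e'$ that differs only in coordinate $i$, with $S_i(\boldsymbol e)>0>S_i(\boldsymbol e')$. The function $A_iu$ takes the same value at both points, so

$$u(\boldsymbol e)-u(\boldsymbol e')=S_i(\boldsymbol e)-S_i(\boldsymbol e')>0.$$

Add a constant to the bounded function $u$ to obtain $\psi>0$. Then $Q\psi<\psi$ everywhere, while $\int(\psi-Q\psi)\,d\zeta=0$. Hence $\zeta=0$ and $\nu=w\mu$.

The law of the output is thus $(d_0/w)\,\nu=d_0\mu$, which has total mass one. The expected number of treatments of $X_i$ is $\int(g_i^+/w)\,d\nu=\mathbb Eg_i^+$. Finally, $\mathbb ES_i=0$ gives $\mathbb ES_i^+=\frac12\mathbb E|S_i|$.

**Part (3).** We use two standard inequalities [19]. Pinsker's inequality states that $\mathrm{KL}(h\|h')\ge2\big(\mathbb E(h-h')^+\big)^2$ for probability densities $h,h'$ with respect to $\mu$. Subadditivity of entropy states that $\mathbb E[h\ln h]\le\sum_i\mathrm{KL}(h\|A_ih)$.

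If $\rho$ is constant, then no treatment occurs. Otherwise put

$$h_t=K_td_1,\qquad\mathcal E(t)=\mathbb E[h_t\ln h_t].$$

Each $h_t$ is a probability density with $(1-t)^p\le h_t\le1/\pi$. The function $\mathcal E$ is therefore continuous on $[0,1]$ and continuously differentiable on $(0,1)$, with $\mathcal E(0)=0$ and $\mathcal E(1)\le\ln(1/\pi)$. It is positive for $t>0$, because $h_t$ is then nonconstant.

Since $t\,\frac d{dt}h_t=Lh_t$ and $\mathbb E[\partial_ih_t\cdot\ln A_ih_t]=0$,

$$t\mathcal E'(t)=\sum_i\mathbb E[\partial_ih_t\cdot\ln h_t]=\sum_i\big\{\mathrm{KL}(h_t\|A_ih_t)+\mathrm{KL}(A_ih_t\|h_t)\big\}.$$

The two standard inequalities now give

$$t\mathcal E'(t)\ge4\sum_i\big(\mathbb E(\partial_ih_t)^+\big)^2,\qquad t\mathcal E'(t)\ge\mathcal E(t).$$

By Lemma 1(3) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\frac1\pi\sum_i\mathbb ES_i^+&\le\int_0^1\sum_i\mathbb E(\partial_ih_t)^+\,\frac{dt}t\le\frac{\sqrt p}2\int_0^1\frac{\mathcal E'(t)}{\sqrt{t\mathcal E'(t)}}\,dt\\&\le\frac{\sqrt p}2\int_0^1\frac{\mathcal E'(t)}{\sqrt{\mathcal E(t)}}\,dt=\sqrt{p\,\mathcal E(1)}\le\sqrt{p\ln(1/\pi)}.\end{aligned}$$

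Divide by $1-\pi$ and apply part (2). ∎
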